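\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title[The Sum-Product Algorithm on Quantum Expander Codes]{A Threshold for the Randomized Sum-Product Algorithm on Quantum Expander Codes of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the clipped sum-product algorithm, with no post-processing, has a positive noise threshold on constant-rate hypergraph product codes, once an arbitrarily small fraction of its updates is skipped at random and arbitrarily small noise is added to its messages. Syndromes are assumed exact. The factor graphs have degrees at least $120$, and either have logarithmic girth or, with normalized check messages, are random. In the second case errors up to a constant fraction of the distance are also corrected. For a range of clipping levels, the same algorithm without the skipping has no threshold.
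\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

The sum-product algorithm (SPA), or belief propagation, is the standard decoder for classical low-density parity-check codes. On quantum codes it often fails to converge. The failure is usually attributed to degeneracy: the stabilizer generators are codewords of bounded weight, and the algorithm cannot choose between errors that differ by one of them. In practice the SPA is therefore followed by a second decoder, such as ordered statistics decoding \cite{PK} or small-set flip \cite{GGKL}. In this article we show that, on the hypergraph product codes of Tillich and Z\'emor \cite{TZ} with large constant degrees and suitable factors, no second decoder is needed.

Our starting point is the analysis by Brevik and O'Sullivan \cite{BO} of graphs whose check nodes all have degree~$2$. On such a graph the SPA is governed by a nonnegative flow matrix. It converges for almost every input when that matrix is primitive, and it can oscillate on an open set of inputs otherwise. A generator of a hypergraph product code induces a graph of exactly this kind, and the flow matrix is imprimitive. This suggests that the obstruction lies in the synchronous, or \emph{flooding}, schedule.

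We consider the SPA with clipped messages and make two changes. After a bounded number of ordinary iterations, each message skips its update with probability $\gamma$. Each update is also perturbed by random noise of size at most $\delta$. Suppose that the degrees are at least $120$, that the syndrome is exact, and that the parameters satisfy the inequalities \eqref{e:param} below. For a code of length $n$ we obtain three results.
\begin{itemize}
\item If the factors have logarithmic girth, then for all $0<\gamma<1$ and all small $\delta>0$ the algorithm corrects random errors of a small constant rate, with high probability, in $O(\log n)$ iterations. The admissible rate does not depend on $\gamma$ or $\delta$.
\item The same holds for random factors, that is, for quantum expander codes, when the check messages are normalized by a factor in $[1/2,2/3]$. Here every error of weight up to a constant times $\sqrt n$ is corrected with probability one.
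\item If $\gamma=0$ and the clipping level is not too large, then on the same codes, at every small positive noise rate, the probability that the algorithm ever matches the syndrome tends to zero.
\end{itemize}

We know of no earlier proof of a threshold for the SPA without post-processing on a family of quantum LDPC codes. The decoders with proven guarantees for quantum expander codes were designed for the purpose. They include small-set flip \cite{LTZ,FGL} and the algorithms of \cite{KLW,Ostrev}. The failure of message passing on a single symmetric stabilizer is well known \cite{PC,RV}; see \cite{Fregona} for a recent proof of non-convergence from symmetry, and \cite{PRRV} for a bit-flipping rule that avoids such trapping sets in product codes. The two remedies are also known as heuristics. Random perturbation was proposed by Poulin and Chung \cite{PC}, and probabilistic scheduling by Mao and Banihashemi \cite{MB}. The closest work is that of Du Crest et al.\ \cite{DuCrest}, who found in simulations that a random update order, together with a slightly randomized normalization, greatly lowers the error floor. Our theorems justify a combination of the same type.

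Section~\ref{s:graphs} contains the combinatorics of product graphs. Section~\ref{s:SPA} defines the algorithm and shows that unreliable messages stay confined near the errors. Section~\ref{s:block} treats a complete bipartite graph with degree-$2$ checks and arbitrary bounded inputs, which is the heart of the argument. The main theorem is in Section~\ref{s:main}, the flooding schedule is analyzed in Section~\ref{s:trap}, and Section~\ref{s:end} discusses limitations.

\section{Products of Bipartite Graphs}
\label{s:graphs}

For $i=1,2$, let $B_i$ be a simple bipartite graph with bit nodes $L_i$ of degree $d_i$ and check nodes $R_i$ of degree $k_i\ge2$. Write $\Gamma(a)$ for the set of neighbors of $a$. Put
\[
d=\min(d_1,d_2),\qquad w=d_1+d_2,\qquad k=k_1+k_2 .
\]
\emph{We assume throughout that $d\ge120$.}

\begin{definition}
The \emph{product graph} $B$ has check nodes $R_1\times R_2$ and two kinds of bit nodes. A bit of the first kind, $(r_1,a_2)\in R_1\times L_2$, is joined to the checks $\{r_1\}\times\Gamma(a_2)$. A bit of the second kind, $(a_1,r_2)\in L_1\times R_2$, is joined to the checks $\Gamma(a_1)\times\{r_2\}$. For $(a_1,a_2)\in L_1\times L_2$ the set
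\[
S(a_1,a_2)=\big(\Gamma(a_1)\times\{a_2\}\big)\cup\big(\{a_1\}\times\Gamma(a_2)\big)
\]
is a \emph{generator}. A \emph{stabilizer} is a sum of generators modulo~$2$.
\end{definition}

We identify sets of bits with binary vectors and let $n$ be the number of bits. Checks of $B$ have degree $k$, and bits of different kinds share at most one check. The checks adjacent to $S(a_1,a_2)$ are those of $\Gamma(a_1)\times\Gamma(a_2)$, and each has one neighbor of each kind in the generator. Thus stabilizers are codewords.

The bits of $B$ are the qubits of the hypergraph product code. To correct a bit-flip error $E$ one must find $E$ from its syndrome, up to a stabilizer. Phase-flip errors give the same problem with bits and checks exchanged in both $B_i$. The code has at least $(|L_1|-|R_1|)(|R_2|-|L_2|)$ logical qubits \cite{TZ}. In particular the rate is bounded below when $d_1\ne k_1$ and $B_2$ is the transpose of $B_1$.

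\begin{definition}
The graph $B_i$ is \emph{$(s,m)$-peelable} if every nonempty set $U$ of at most $m$ bits contains a bit that shares at most $s$ of its checks with other members of $U$.
\end{definition}

We use only $s=1$ and $s=2$. The first condition implies the second.

\begin{examples}
\label{x:peel}
A graph of girth greater than $2m$ is $(1,m)$-peelable. Indeed, if each bit of $U$ shares two checks, then $U$ and the shared checks contain a cycle of length at most $2|U|$.

For fixed degrees, a random biregular graph has the following property with probability tending to one, for some constant $\kappa>0$: every set $U$ of at most $\kappa|L_i|$ bits has at least $(d_i-5/4)|U|$ neighbors \cite{BM}, \cite[Theorem~2]{KU}. This remains true after conditioning on the graph being simple, an event whose probability is bounded below. At least $(d_i-5/2)|U|$ checks then have exactly one neighbor in $U$, so some bit of $U$ has at least $d_i-2$ unshared checks. The graph is therefore $(2,\lfloor\kappa|L_i|\rfloor)$-peelable.
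\end{examples}

For the rest of this section both $B_i$ are $(s,m)$-peelable, with $s\le2$. A \emph{block} is a set
\[
W=\big(P_1\times\{a_2\}\big)\cup\big(\{a_1\}\times P_2\big)\subseteq S(a_1,a_2),
\]
where $P_i\subseteq\Gamma(a_i)$ omits at most $s$ elements. Its \emph{inner checks} are those of $P_1\times P_2$. They join the two halves of $W$ as a complete bipartite graph, and each bit of $W$ has at most $s$ other checks. The next lemma is a form of the critical generator lemma of Leverrier, Tillich and Z\'emor \cite{LTZ}.

\begin{lemma}
\label{l:block}
Let $Q$ be a nonempty set of at most $m$ bits of $B$. Then one of the following holds.
\begin{enumerate}
\item Some $q\in Q$ shares at most $s$ of its checks with other bits of $Q$.
\item Some block $W$ meets $Q$, and its inner checks have no neighbor in $Q\setminus W$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we may assume that $Q$ has a bit of the first kind. Let $U_2$ be the set of second coordinates of such bits. Choose $a_2\in U_2$ sharing at most $s$ checks with the rest of $U_2$, and let $P_2$ be its set of unshared checks. Let $U_1$ be the set of $a_1$ such that $(a_1,r_2)\in Q$ for some $r_2\in P_2$.

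If $U_1$ is empty, any bit $(r_1,a_2)\in Q$ is the only neighbor in $Q$ of the checks $\{r_1\}\times P_2$, and (1) holds. Otherwise choose $a_1\in U_1$ sharing at most $s$ checks with the rest of $U_1$, and let $P_1$ be its set of unshared checks. The resulting block $W$ meets $Q$. A neighbor of $(r_1,r_2)\in P_1\times P_2$ outside $W$ is either $(r_1,a_2')$ with $a_2'\notin U_2$ or $(a_1',r_2)$ with $a_1'\notin U_1$. Neither lies in $Q$.
\end{proof}

We recover the usual bound on the distance.

\begin{corollary}
\label{c:distance}
A codeword $Q$ of weight at most $m$ is a stabilizer.
\end{corollary}

\begin{proof}
Suppose $Q\neq\emptyset$. Case (1) would give a violated check. In case (2) the inner checks force $Q$ to be constant on $W$, so $W\subseteq Q$. Adding the generator that contains $W$ lowers the weight, and we conclude by induction.
\end{proof}

A set $X$ of bits is \emph{closed} if every bit outside $X$ has at most $26$ checks adjacent to $X$. The smallest closed set containing $X$ is denoted $\cl(X)$. It is obtained by adding offending bits one at a time. This process can fill an entire generator from a small part of it, but we now show that it cannot do much more.

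\begin{lemma}
\label{l:closure}
Let $Q$ be a list of at most $m$ distinct bits, some of which are called seeds. Suppose that each bit which is not a seed has more than $26$ checks adjacent to bits preceding it. Then $Q$ contains at least $|Q|/w$ seeds.
\end{lemma}

\begin{proof}
Let $U_i\subseteq L_i$ be the set of elements of $L_i$ that occur as coordinates of bits of $Q$. Remove the elements of $U_i$ one at a time, each sharing at most two checks with those that remain. Say that $a\in U_i$ \emph{owns} the checks it does not share when it is removed. A check of $B_i$ has at most one owner.

Say that $(r_1,a_2)\in Q$ owns $(r_1,r_2)$ when $a_2$ owns $r_2$, and likewise for bits of the second kind. A bit of $Q$ owns all but at most two of its checks, and a check of $B$ has at most one owner of each kind.

For $(a_1,a_2)\in U_1\times U_2$, let the \emph{class} $[a_1,a_2]$ consist of the bits $(r_1,a_2)\in Q$ with $r_1$ owned by $a_1$ and the bits $(a_1,r_2)\in Q$ with $r_2$ owned by $a_2$. Each remaining bit of $Q$ forms a class by itself. The classes partition $Q$ and have size at most $w$. Two owners of the same check lie in the same class.

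Call the first ten bits of each class \emph{early} and the others \emph{late}. Let $\nu$ be the number of early bits. Then $|Q|\le w\nu/10$, and at most $\nu/10$ classes contain a late bit. It suffices to find $\nu/10$ seeds.

A \emph{hit} on an early bit $q$ is a pair $(q,r)$, where $r$ is a check owned by $q$ and adjacent to some $q'\in Q$ that does not own it. If $q$ is not a seed, it owns at least $25$ checks adjacent to preceding bits. At most nine of these are owned by a preceding bit, since such a bit is in the class of $q$ and of the other kind. So there are at least $16$ hits on $q$.

Hits with $q'$ early number at most $4\nu$, because $q'$ fails to own at most two checks and each has at most two owners. Suppose next that $q'=(r_1,a_2)$ is a late bit of $[a_1,a_2]$. Then $r=(r_1,r_2)$, where $r_2$ is one of the at most two checks in $\Gamma(a_2)$ not owned by $a_2$. There are two possibilities for $q$.
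\begin{itemize}
\item We have $q=(a_1,r_2)$. Call such a bit \emph{exposed}. The class $[a_1,a_2]$ exposes at most two bits in this way.
\item We have $q=(r_1,a_2')$, where $a_2'$ owns $r_2$. Then $q$ is one of the at most ten early bits of $[a_1,a_2']$, and $q$ and $r_2$ determine $r$. The class $[a_1,a_2]$ produces at most $20$ hits in this way.
\end{itemize}
Late bits of the second kind are symmetric. Hence there are at most $4\nu/10$ exposed bits, and at most $4\nu+40\nu/10=8\nu$ hits on the other early bits. The early bits that are not seeds therefore number at most $4\nu/10+8\nu/16=9\nu/10$.
\end{proof}

We measure distance between bits in the graph where two bits are adjacent if they share a check. The \emph{clusters} of a set of bits are its components when bits at distance at most $2$ are joined. A random set $E$ is \emph{locally stochastic of rate $p$} if $\Pr(X\subseteq E)\le p^{|X|}$ for every $X$. Independent errors are an example. The counting in the next proof follows \cite{KP,FGL}, and the choice of an intermediate cluster is due to Aizenman and Lebowitz \cite{AL}.

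\begin{proposition}
\label{p:clusters}
Fix an integer $t_0\ge0$, and let $Q(E)$ be the closure of the set of bits within distance $t_0$ of $E$. There are $c_0,p_0\in(0,1)$, depending only on the degrees and $t_0$, with the following properties.
\begin{enumerate}
\item If $|E|\le c_0m$, then $|Q(E)|\le|E|/c_0$.
\item If $E$ is locally stochastic of rate $p\le p_0$ and $1\le\ell\le c_0m$, then $Q(E)$ has a cluster of size at least $\ell$ with probability at most $2np^{c_0\ell}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Delta$ and $V$ bound the sizes of balls of radius $2$ and $t_0$, and put $c_0=\min(1/\Delta,\,1/(2wV))$. Build $Q(E)$ one bit at a time, starting with the bits within distance $t_0$ of $E$, which are the seeds. There are at most $V|E|$ of them. In (1) we have $wV|E|<m$, so by Lemma~\ref{l:closure} the list never reaches length $wV|E|+1$.

For (2), consider the first time that a cluster of size $j\ge\ell$ appears. A new bit merges fewer than $\Delta$ clusters, so $j\le\Delta\ell\le m$. With its inherited order this cluster satisfies the hypothesis of Lemma~\ref{l:closure}, so it has at least $j/w$ seeds. Its $t_0$-neighborhood has at most $Vj$ bits, of which at least $j/(wV)$ are in $E$. A graph with $n$ vertices and degrees at most $\Delta$ has at most $n(e\Delta)^j$ connected sets of size $j$. The probability in question is thus at most
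\[
n\sum_{j\ge\ell}\big(e\Delta\,2^V p^{1/(wV)}\big)^j .
\]
Choose $p_0$ so that the quantity in parentheses is at most $p^{c_0}\le1/2$ for $p\le p_0$.
\end{proof}

\section{The Sum-Product Algorithm on a Product Graph}
\label{s:SPA}

Messages are log-likelihood ratios, with positive values favoring $0$. The check rule is
\[
\Phi(x_1,\dots,x_j)=2\tanh^{-1}\Big(\prod_i\tanh(x_i/2)\Big).
\]
It is associative and odd in each argument, and $|\Phi|\le\min_i|x_i|$. The identity $e^{-\Phi(x,x')}=(e^{-x}+e^{-x'})/(1+e^{-x-x'})$ gives, for positive arguments,
\begin{equation}
\label{e:phi}
\Phi(x_1,\dots,x_j)\ge\min_i x_i-\ln j .
\end{equation}
Let $[x]_K$ denote $x$ clipped to $[-K,K]$.

The algorithm has an input magnitude $\lam$, a clipping level $K$, a normalization $\alpha$, a noise level $\delta$ and a skipping probability $\gamma\in[0,1)$. We always assume
\begin{equation}
\label{e:param}
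\lam\ge10\ln k,\qquad K\ge20\lam,\qquad \tfrac12\le\alpha\le1,\qquad 0\le\delta\le\lam/100 ,
\end{equation}
and we put $t_0=1+\lceil\log_2(K/\lam)\rceil$.

\begin{algorithm}[Randomized Sum-Product Algorithm]\hspace*{1in}
\label{a:SPA}
\begin{description}
\item[Input] For each bit $q$, $\lam_q=-\lam$ if $q\in E$ and $\lam_q=\lam$ otherwise.
\item[Initialization] Set $y_e\leftarrow0$ for each edge $e$ of $B$. Repeat the next three steps for $t=1,2,\dots$.
\item[Bit-to-check step] For each edge $e$, with bit $q$, set
\[
x_e\leftarrow\Big[\lam_q+\sum_{f\text{ at }q,\ f\ne e}y_f\Big]_K .
\]
\item[Check-to-bit step] If $t\le t_0$, every edge is \emph{refreshed}. If $t>t_0$, each edge is refreshed independently with probability $1-\gamma$. For each refreshed edge $e$, with check $r$, set
\[
y_e\leftarrow\alpha\,\Phi\big(x_f: f\text{ at }r,\ f\ne e\big)+\xi_e ,
\]
where $\xi_e$ is a new independent uniform sample from $[-\delta,\delta]$.
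\item[Estimate step] Let $\hat z$ be the set of bits $q$ with $\lam_q+\sum_{f\text{ at }q}y_f<0$.
\item[Termination] Stop when $t\ge t_0$ and $\hat z$ is a codeword. The algorithm \emph{succeeds} if this codeword is a stabilizer.
\end{description}
\end{algorithm}

For $\alpha=1$ and $\gamma=\delta=0$ this is the ordinary clipped SPA. It needs only the syndrome of $E$. To see this, negate the input and all messages at each bit of $E$. All inputs become $\lam$, and each check violated by $E$ negates its outputs. The law of the noise is unchanged. The algorithm in this form returns $E+\hat z$, which is a valid correction exactly when $\hat z$ is a stabilizer.

In the same way, negating the input and messages on a codeword $z$ turns a run on $E$ into a run on $E+z$. In the analysis we let the iterations continue after termination.

Put $A=\alpha K$. By \eqref{e:param},
\begin{equation}
\label{e:sizes}
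K\le2A,\qquad \lam\le0.1A,\qquad\delta\le0.001A,\qquad |y_e|\le1.001A .
\end{equation}
A check that receives $K$ from all but two of its neighbors acts on these two as a check of degree $2$, through the function
\[
g(x)=\alpha\,\Phi([x]_K,K,\dots,K)\qquad(k-2\text{ copies of }K).
\]

\begin{lemma}
\label{l:g}
The function $g$ is odd and nondecreasing, and has the following properties.
\begin{enumerate}
\item For $x\ne x'$, the difference $|g(x)-g(x')|$ is at most $\alpha|x-x'|$ and is strictly less than $|x-x'|$.
\item For $|x|\le0.95K$ we have $g'(x)\ge0.99\alpha$.
\item For $x\ge K$ we have $g(x)=M$, where $0.995A\le M\le A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_0=\Phi(K,\dots,K)\ge K-\ln k$, with $k-2$ arguments. For $|x|<K$,
\[
0<g'(x)=\alpha\Big(1-\frac1{1+e^{K_0+x}}-\frac1{1+e^{K_0-x}}\Big)<\alpha .
\]
If $|x|\le0.95K$, then $K_0-|x|\ge9\ln k$, which gives (2). Item (3) follows from \eqref{e:phi} and $\ln k\le K/200$.
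\end{proof}

The next definition describes the region outside of which decoding has finished. It is modeled on the sets of good messages in \cite{BM,KU}. The difference is that the reference codeword will be allowed to change.

\begin{definition}
Let $Q$ be a set of bits and $z$ a stabilizer, and put $\sig_q=(-1)^{z_q}$. An edge $e$ from a bit $q$ to a check $r$ is \emph{firm} if $r$ has no neighbor in $Q\setminus\{q\}$ and $\sig_qy_e>0.9A$. The pair $(Q,z)$ is an \emph{enclosure} of the current messages if each bit outside $Q$ has at most $26$ edges that are not firm.
\end{definition}

\begin{lemma}
\label{l:persist}
An enclosure $(Q,z)$ remains an enclosure at all later iterations, whatever the random choices. Each $q\notin Q$ has estimate $z_q$ and sends $\sig_qK$ along every edge. An edge at any bit $q$ whose check has no neighbor in $Q\setminus\{q\}$ is firm from its next refresh onward.
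\end{lemma}

\begin{proof}
We may assume $z=0$. For $q\notin Q$, each sum in the bit-to-check and estimate steps is at least
\[
93(0.9A)-26(1.001A)-0.1A>K .
\]
So $q$ sends $K$ and has estimate $0$. An edge as in the last statement is therefore refreshed to a value of at least $M-\delta>0.9A$. In particular firm edges stay firm, and the lemma follows by induction.
\end{proof}

\begin{lemma}
\label{l:start}
After $t_0$ iterations, $(Q(E),0)$ is an enclosure.
\end{lemma}

\begin{proof}
First let $E=\emptyset$. If all $x_e\ge b\ge\lam$ and every edge is refreshed, then all $y_e\ge\frac12(b-\ln k)-\delta\ge0.44b$. At the next iteration all $x_e\ge\min(K,2b)$. So at iteration $t_0$ all $x_e$ equal $K$ and all $y_e$ exceed $0.9A$.

In general, the messages received by $q$ at iteration $t_0$ depend only on the noise and on inputs within distance $t_0$ of $q$. For $q\notin Q(E)$ they therefore exceed $0.9A$. Since $Q(E)$ is closed, at most $26$ edges at $q$ fail to be firm.
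\end{proof}

\section{Convergence on a Block}
\label{s:block}

From now on we say that $(s,\alpha)$ is \emph{admissible} if either $s=1$, or $s=2$ and $\alpha\le2/3$. Fix such a pair and put $\eta=sA+0.06K$. This number bounds an input $\lam_q$ plus any $s$ messages. It satisfies
\begin{equation}
\label{e:eta}
\eta\le2.12A\qquad\text{and}\qquad\eta<0.85(K+A).
\end{equation}

Consider a complete bipartite graph with sides $I$ and $J$, each of size between $118$ and $w$. Each vertex $i$, on either side, has a \emph{field} $h_i\in[-\eta,\eta]$. A \emph{state} assigns a message $y_{ij}\in[-1.001A,1.001A]$ to each directed edge from $i$ to $j$. Define
\[
H_i=h_i+\sum_jy_{ji},\qquad x_{ij}=H_i-y_{ji},\qquad F(y)_{ij}=g(x_{ij}).
\]
In this section $x_{ij}$ is not clipped, since clipping is part of $g$. The map $F$ is continuous and preserves the coordinatewise order. With $g$ replaced by the identity it is the linear recursion of \cite{BO}.

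We first show that each fixed point, apart from the two unanimous ones, contains a subgraph on which $g$ is nearly linear.

\begin{lemma}
\label{l:fixed}
Let $F(y)=y$. Then either all messages equal $M$, or all equal $-M$, or there is a subgraph $K_{4,4}$ on which $|x_{ij}|<0.95K$ in both directions of every edge.
\end{lemma}

\begin{proof}
For adjacent $i$ and $j$ we have
\[
H_i=x_{ij}+g\big(H_j-g(x_{ij})\big).
\]
By Lemma~\ref{l:g}(1), the right side is strictly increasing in $x_{ij}$. So for $i,i'$ on the same side, $H_i\ge H_{i'}$ implies $x_{ij}\ge x_{i'j}$. Since $y_{ji}=g(H_j-g(x_{ij}))$, it follows that
\begin{equation}
\label{e:order}
H_i\ge H_{i'}\quad\Longrightarrow\quad y_{ji}\le y_{ji'}\ \text{ for all }j .
\end{equation}
Summing over $j$, we obtain
\begin{equation}
\label{e:variation}
|H_i-H_{i'}|+\sum_j|y_{ji}-y_{ji'}|=|h_i-h_{i'}|\le2\eta .
\end{equation}

Let $\omega_j$ be the difference between the largest and smallest messages sent by $j$. Take $i$ and $i'$ to maximize and minimize $H$ on the side opposite to $j$. By \eqref{e:order}, $\omega_j=y_{ji'}-y_{ji}$. Thus by \eqref{e:variation} the sum of the $\omega_j$ over either side is at most $4.24A$. Call $j$ \emph{steady} if $\omega_j<0.09A$. Each side has at most $47$ vertices that are not steady.

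A steady vertex is \emph{high} if it sends a message of at least $0.94A$, \emph{low} if it sends one of at most $-0.94A$, and \emph{middle} otherwise. A high vertex sends only messages above $0.85A$, and a low vertex only messages below $-0.85A$. Since $g(0.95K)>0.94A$, a middle vertex $i$ has $|x_{ij}|<0.95K$ for all $j$. If both sides have four middle vertices we are done. So assume that $I$ has at most three, and that $y$ is not one of the two constant states.

We claim that a side with at most three middle vertices has both a high and a low vertex. Suppose it has no low vertex. Then all but at most $50$ of its vertices are high, and every $x_{ji}$ directed toward this side is at least
\[
67(0.85A)-50A-2.12A>2A\ge K .
\]
All messages toward this side then equal $M$, and hence so do all messages leaving it. This was excluded. The case of no high vertex is symmetric.

So $I$ has a high vertex $i$ and a low vertex $i'$. For each $j\in J$,
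\[
x_{ji'}-x_{ji}=y_{ij}-y_{i'j}>1.7A .
\]
If $j$ were middle, Lemma~\ref{l:g}(2) would give $\omega_j>0.99\alpha(1.7A)>0.09A$. Hence $J$ has no middle vertex, and by the claim it has a high vertex $j$ and a low vertex $j'$. By Lemma~\ref{l:g}(1), $y_{ij}>0.85A$ implies $x_{ij}>0.85K$. Therefore
\[
H_i=x_{ij}+y_{ji}>0.85(K+A)>\eta .
\]
In the same way $H_{i'}=x_{i'j'}+y_{j'i'}<-\eta$. This contradicts \eqref{e:variation}.
\end{proof}

A state is \emph{unanimous} if all its messages exceed $0.9A$ or all are below $-0.9A$. In one step of the \emph{block chain}, each message $y_e$ is independently kept with probability $\gamma$, and is otherwise replaced by $F(y)_e+\xi_e$ with $\xi_e$ uniform on $[-\delta,\delta]$.

\begin{proposition}
\label{p:consensus}
Let $\delta>0$ and $0<\gamma<1$. There are $T\ge1$ and $\eps_0>0$ such that, for all sizes, fields and initial states as above, the block chain is unanimous after $T$ steps with probability at least $\eps_0$.
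\end{proposition}

\begin{proof}
A \emph{move} is specified by a set $D$ of directed edges and numbers $\xi_e\in(-\delta,\delta)$ for $e\in D$. It replaces $y_e$ by $F(y)_e+\xi_e$ for $e\in D$. Fix the fields and the initial state, and let $\mathcal R$ be the closure of the set of states reachable by finitely many moves. This set is compact. Each move is continuous, and so maps $\mathcal R$ into itself.

Let $y$ maximize the sum of the messages on $\mathcal R$. Moves on a single edge show that $F(y)\le y$. The iterates $F^t(y)$ therefore decrease to a fixed point in $\mathcal R$. (The corresponding fact for monotone Boolean networks is familiar; see \cite{MRRS}.) The fixed points in $\mathcal R$ thus form a nonempty compact set. Now let $y$ denote one of them with the largest sum.

Suppose that $y$ has a subgraph $K_{4,4}$ as in Lemma~\ref{l:fixed}, and let $D$ be its set of directed edges. For small $\tau\in(0,\delta)$, the state $y'=y+\tau\mathbf 1_D$ is obtained from $y$ by a move. The flow matrix of $K_{4,4}$ has row sums $3$, so passing from $y$ to $y'$ raises $x_e$ by $3\tau$ for each $e\in D$. If $\tau$ is small enough, Lemma~\ref{l:g}(2) gives
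\[
F(y')_e\ge y_e+3(0.99\alpha)\tau\ge y'_e\qquad(e\in D).
\]
For $e\notin D$ we have $F(y')_e\ge F(y)_e=y'_e$. The iterates of $y'$ therefore increase to a fixed point in $\mathcal R$ whose sum exceeds that of $y$, a contradiction.

So $y$ is constant, with value $M$ or $-M$. The unanimous states form an open set containing $y$, and hence some finite sequence of moves reaches a unanimous state. By continuity the same sets $D$ work for all nearby fields, initial states and values of $\xi_e$. On a neighborhood of the given fields and initial state, the probability of following such a sequence is thus bounded below. Finitely many neighborhoods cover the compact space of fields and initial states, and there are finitely many sizes. We extend the chosen sequences to a common length $T$ by moves with $D=\emptyset$, which have positive probability.
\end{proof}

\begin{example}
\label{x:pinned}
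Some bound on the fields is necessary. Let both sides have even size. Give half of the vertices on each side the field $h>K+M$, and give the others the field $-h$. Let each vertex send $M$ times the sign of its field. The messages entering a vertex cancel, so each $x_{ij}$ has the sign of $h_i$ and modulus greater than $K$. This state is fixed, and its signs persist under every schedule when $\delta$ is small. For $s=2$ and $\alpha=1$ the fields can be as large as $2M+\lam>K+M$. This is why our proof requires normalization when $s=2$.
\end{example}

\section{Convergence on the Product Graph}
\label{s:main}

\begin{theorem}
\label{t:main}
Let $B_1$ and $B_2$ be $(s,m)$-peelable with $d\ge120$. Assume \eqref{e:param}, with $\delta>0$ and $0<\gamma<1$, and with either $s=1$, or $s=2$ and $\alpha\le2/3$. There are constants $c,p_0>0$, depending only on the degrees and $K/\lam$, and a constant $C$, depending only on the degrees and the parameters of the algorithm, for which the following hold.
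\begin{enumerate}
\item If $|E|\le cm$, then Algorithm~\ref{a:SPA} succeeds with probability one. The expected number of iterations is at most $C(|E|+1)$.
\item If $m\ge1/c$ and $E$ is locally stochastic of rate $p\le p_0$, then the probability that the algorithm has not succeeded within $t$ iterations is at most
\[
2np^{cm}+Cne^{-t/C}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c_0$ and $p_0$ from Proposition~\ref{p:clusters}, and put $c=c_0^2$. Let $Q_1,Q_2,\dots$ be the clusters of $Q(E)$, and suppose that each has at most $m$ bits.

By Lemmas~\ref{l:persist} and~\ref{l:start}, the estimate is contained in $Q(E)$ from iteration $t_0$ on. If it is a codeword, so is its intersection with each cluster. By Corollary~\ref{c:distance} it is then a stabilizer. Hence the algorithm succeeds whenever it stops.

Divide the iterations after $t_0$ into \emph{epochs} of length $T$. We maintain an enclosure $(Q,z)$, beginning with $(Q(E),0)$, and shrink $Q$ at the ends of epochs. Put
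\[
\eps=\min\big((1-\gamma)^w,\ \eps_0\gamma^{2wT}\big).
\]
We claim that in each epoch, conditionally on the past, each nonempty set $Q\cap Q_j$ loses a bit with probability at least $\eps$. Apply Lemma~\ref{l:block} to $Q\cap Q_j$ at the start of the epoch. After changing signs we may assume that $z=0$.

\emph{Case 1: a bit $q$ shares at most $s$ checks with the rest of $Q\cap Q_j$.} It shares none with the other clusters. With probability at least $(1-\gamma)^w$, all edges at $q$ are refreshed in the first iteration of the epoch. By Lemma~\ref{l:persist} all but at most $s$ of them are then firm, and $(Q\setminus\{q\},0)$ is an enclosure.

\emph{Case 2: there is a block $W$ as in Lemma~\ref{l:block}.} Every neighbor of an inner check is within distance $2$ of every bit of $W$. Since $W$ meets $Q_j$, no such neighbor lies in another cluster. So the inner checks have no neighbor in $Q\setminus W$, and they receive $K$ from all bits outside $W$ throughout the epoch.

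At most $2w$ edges join $W$ to checks that are not inner. With probability at least $\gamma^{2wT}$ none of them is refreshed during the epoch. Condition on this event, which is independent of the random choices on the other edges. The messages from the inner checks to $W$ then follow the block chain exactly. The field at a bit is its input plus at most $s$ unchanging messages, so it has modulus at most $\eta$. By Proposition~\ref{p:consensus}, the block is unanimous at the end of the epoch with probability at least $\eps_0$.

If its messages are positive, then $(Q\setminus W,0)$ is an enclosure. Indeed, the edges from $W$ to the inner checks are firm for this pair, and shrinking $Q$ destroys no firm edge.

Suppose that they are negative. Each bit of $W$ then has at least $118$ edges that are not firm, so $W\subseteq Q$. Let $S$ be the generator containing $W$. Each bit of $S\setminus W$ has at least $118$ checks adjacent to $W$, so it too lies in $Q$. Thus $S\subseteq Q\cap Q_j$. Replacing $z=0$ by $z=S$ changes no sign $\sig_q$ outside $Q$, and it reverses the signs on $W$. As in the positive case, $(Q\setminus W,S)$ is an enclosure.

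The changes for different clusters can be made one after another at the end of the epoch. Each of them only shrinks $Q$ and alters signs inside its own set $Q\cap Q_j$, which is disjoint from the bits and blocks chosen for the other clusters. This proves the claim.

Once $Q$ is empty the estimate is the stabilizer $z$, so the algorithm has stopped. In (1) we have $|Q(E)|\le|E|/c_0\le m$. The expected number of epochs is therefore at most $|E|/(c_0\eps)$.

For (2), let $u=\lfloor(t-t_0)/T\rfloor$ and $\ell=\min(c_0m,\eps u/2)$. We may assume $\eps u\ge2$, since otherwise the bound is trivial for large $C$. Except with probability $2np^{c_0\ell}$, every cluster has fewer than $\ell$ bits. By the claim, the probability that a given such cluster survives $u$ epochs is at most the probability that a binomial variable with parameters $(u,\eps)$ is below $\eps u/2$. This is at most $e^{-\eps u/8}$. The total is at most
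\[
2np^{c_0^2m}+2np_0^{c_0\eps u/2}+ne^{-\eps u/8},
\]
which has the required form.
\end{proof}

Since $p_0$ depends on $\lam$ only through $K/\lam$, one may use the true channel value $\lam=\ln((1-p)/p)$ for small $p$, with $K=20\lam$ for instance.

\begin{corollary}
\label{c:threshold}
Fix degrees $120\le d_1<k_1$ and let $B_2$ be the transpose of $B_1$, so that the codes have rate bounded below. Assume \eqref{e:param}, $\delta>0$ and $0<\gamma<1$. The following hold for both bit-flip and phase-flip errors.
\begin{enumerate}
\item Let $B_1$ range over a family of girth $\Omega(\log n)$. For locally stochastic errors of rate below a positive constant, the algorithm succeeds within $O(\log n)$ iterations with probability $1-O(1/n)$. The choice $\alpha=1$ is allowed.
\item Let $B_1$ be random and $\alpha\le2/3$. With probability tending to one over $B_1$, the same conclusion holds, and the failure probability falls to $e^{-\Omega(\sqrt n)}$ after $O(\sqrt n)$ iterations. Moreover, every error of weight at most a positive constant times $\sqrt n$ is corrected with probability one.
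\end{enumerate}
\end{corollary}

\begin{proof}
Apply Examples~\ref{x:peel} to $B_1$ and its transpose. In (1) we have $s=1$ and $m=\Omega(\log n)$, so $p^{cm}\le n^{-2}$ for $p$ below a constant. In (2) we have $s=2$ and $m=\Omega(\sqrt n)$.
\end{proof}

Biregular graphs of logarithmic girth were constructed by Gallager \cite[Appendix~C]{Gallager}.

\section{Trapping Sets for the Flooding Schedule}
\label{s:trap}

The undirected graph associated to a generator is $K_{d_1,d_2}$, whose flow matrix has index of imprimitivity $2$. If one side is in error and the other is not, the two products $U_0$ and $U_1$ of \cite[Theorem~4.4 and Example~5.4]{BO} have opposite parity, and the SPA on the detached generator oscillates. We now show that, for moderate clipping levels, the oscillation survives both the added noise and the presence of random errors in the rest of the code.

\begin{theorem}
\label{t:flooding}
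Let $B_1$ and $B_2$ be $(2,m)$-peelable with $d\ge120$. Assume \eqref{e:param}, with $\gamma=0$ and $K\le d\lam/5$. Let $c$ be as in Theorem~\ref{t:main}, and let $m\ge1/c$. There is $p_1>0$, depending only on the degrees and $K/\lam$, such that for independent errors of rate $0<p\le p_1$ the probability that Algorithm~\ref{a:SPA} ever stops is at most
\[
2np^{cm}+C_p/n .
\]
Here $C_p$ depends only on $p$ and the degrees.
\end{theorem}

\begin{proof}
After the first iteration each $y_e$ equals $\pm\mu+\xi_e$, where $\mu=\alpha\Phi(\lam,\dots,\lam)\ge0.45\lam$. Suppose that the messages entering a bit of degree $d'\ge d$ have a common sign, with at most $26$ exceptions. Its sums in the next estimate and bit-to-check steps have that sign, and modulus at least
\[
(d'-53)\mu-d'\delta-\lam\ge(0.44d'-24.85)\lam\ge d\lam/5\ge K .
\]
This applies, with positive sign, to every bit outside $\cl(E)$. So $(\cl(E),0)$ is an enclosure after two iterations. The bits outside $\cl(E)$ always have estimate $0$. They send $\lam$ in the first iteration and $K$ thereafter.

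Write a generator as $S=S'\cup S''$, separating the two kinds of bits. Call $S$ a \emph{trap} if $S$ is a cluster of $\cl(E)$ and $E\cap S=S'$. All other neighbors of the checks of a trap are outside $\cl(E)$. In the first iteration $S'$ therefore receives only positive messages and $S''$ only negative ones. In the second, $S'$ sends $K$ and $S''$ sends $-K$. Then $S'$ receives messages $-M+\xi_e$ and $S''$ receives messages $M+\xi_e$, and the halves exchange roles at every iteration. The estimate always contains exactly one half of $S$, so it violates every check of $S$. Thus the algorithm never stops if there is a trap.

Let $G=|L_1||L_2|$ be the number of generators, which is proportional to $n$. Call a generator \emph{vacant} if its distance from $\cl(E)$ exceeds $2$. Take $p_1\le p_0$. Since $\cl(E)\subseteq Q(E)$, all clusters of $\cl(E)$ have at most $m$ bits, except with probability $2np^{cm}$. In that case Lemma~\ref{l:closure}, applied to each cluster, gives $|\cl(E)|\le w|E|$. By Chebyshev's inequality, $|E|\le2pn$ except with probability $1/(pn)$. A bit is within distance $2$ of a bounded number of generators. So when $p_1$ is small, these two events imply that at least $G/2$ generators are vacant.

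It remains to bound the probability of the set $\mathcal E$ of errors that have no trap and at least $G/2$ vacant generators. Two bits of $B_i$ share at most two checks, so a bit outside a generator $S$ has at most two checks adjacent to $S$. Every check of a bit in $S''$ is adjacent to $S'$. Hence $\cl(S')=S$. If $E\in\mathcal E$ and $S$ is vacant, no bit shares checks with both $S$ and $\cl(E)$, and so
\[
\cl(E\cup S')=\cl(E)\cup S .
\]
It follows that $S$ is the only trap of $E\cup S'$. The map $(E,S)\mapsto E\cup S'$ is therefore injective. It multiplies probabilities by $(p/(1-p))^{d_1}$, whence $\Pr(\mathcal E)\le2/(Gp^{d_1})$.
\end{proof}

Consider either family in Corollary~\ref{c:threshold}, with $20\lam\le K\le d\lam/5$ and independent errors of a small positive rate. As $n$ grows, the probability of success tends to $0$ when $\gamma=0$, and it tends to $1$ for every fixed $\gamma\in(0,1)$.

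\section{Concluding Remarks}
\label{s:end}

\subsubsection*{Degeneracy}
The algorithm is never told what the generators are. On a block it becomes the degree-$2$ recursion, whose growth rate makes every undecided fixed point unstable. Either of the two decisions is acceptable, because they differ by a generator. Noise alone breaks the symmetry between the two, but Theorem~\ref{t:flooding} shows that this does not suffice: the period-$2$ oscillation is stable under small noise. It is the change of schedule that removes it.

\subsubsection*{The Min-Sum Rule}
Beyond the sign rule and the bound $|\Phi|\le\min|x_i|$, we used only \eqref{e:phi} and Lemma~\ref{l:g}. These hold for the min-sum rule when $\alpha<1$, since then $g(x)=\alpha[x]_K$. Both theorems therefore hold for normalized min-sum decoding as well.

\subsubsection*{Limitations and Questions}
The threshold that the proof gives is very small. The constant $C$ comes from a compactness argument and from waiting for rare schedules, so it says nothing about running times in practice. Codes in actual use have degrees far below $120$, and our estimates do not reach them. We also refresh individual messages independently, which is not the layered schedule of \cite{DuCrest}. Does Theorem~\ref{t:main} hold for small degrees, or for a random order of layers? Finally, small-set flip tolerates errors in the syndrome \cite{FGL2}. We have not proved the same for the SPA. A faulty check adds to the fields on a block, and Example~\ref{x:pinned} suggests that a smaller normalization would be needed.

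\end{document}
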